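# A Freezing Transition in Multiple Testing for Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing the entries of a sparsely observed low-rank matrix with about $d$ rows and columns involves about $d^2$ hypotheses but only about $d$ sources of noise. Ma, Du, Xia and Yuan showed that data splitting with symmetric aggregation controls the false discovery rate (FDR) in this problem when there are many more than $d^{3/2}$ strong signals. We determine the exponent that is really needed. We assume fixed rank, leverage scores of order $1/d$ that satisfy a regularity condition, and sample-size and signal-to-noise conditions that exceed theirs by logarithmic factors.

The critical number of strong signals is $d^{1-\omega}$, where $\omega\in(0,1]$ measures the balance between row and column leverage. For flat leverage, $\omega$ is the aspect ratio. With $d^\gamma$ strong signals and $\gamma>1-\omega$, the false discovery proportion is controlled. If $0<\gamma<1-\omega$ and all signals are strong, the procedure fails at every level $\alpha\le1/2$, for every matrix in the class. Its null counts then have stable limits of index $\kappa=\sqrt{\omega/(1-\gamma)}<1$, and its FDR is asymptotically at least of order $\alpha^\kappa$. For Gaussian noise we also find the sharp signal strength at which any procedure can recover $d^\gamma$ strong signals with relatively few errors. This boundary changes form at the same exponent.

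## 1 Introduction

### 1.1 Matrix completion and multiple testing

A recommender system observes a few entries of a user–item matrix and must decide which of the many possible pairs deserve attention. Let $M\in\mathbb R^{d_1\times d_2}$ have rank $r$, with $d:=d_1\ge d_2$. We observe $n$ independent pairs
$$
Y_k=\langle M,X_k\rangle+\xi_k,\qquad k=1,\dots,n, \tag{1}
$$
where $X_k$ is uniform on $\{e_ie_j^\top\}$ and $\xi_k$ is independent noise with variance $\sigma^2$. For a family $\mathcal H$ of $q\asymp d^2$ entries $T=e_ie_j^\top$, we test the hypotheses $H_{0T}:\langle M,T\rangle=\theta_T$.

Ma, Du, Xia and Yuan (2023), henceforth MDXY, approach this problem by symmetric data aggregation (SDA). They compute a debiased statistic on each half of the sample and multiply the two. The number of large negative products then serves as an estimate of the number of false discoveries.

Their Theorem 5 gives FDR control if $(\sqrt{\beta_{\mathsf s}}\vee h_n)\,q_0/\eta_n\to0$. Here $q_0$ counts the nulls, $\eta_n$ counts the strong signals, $\beta_{\mathsf s}$ is the fraction of strongly correlated pairs, and $h_n\gtrsim\sqrt{d/n}$ is a normal approximation error. For entries, their first example, $\beta_{\mathsf s}$ is of order $1/d$. The theorem therefore needs $\eta_n\gg d^{3/2}$, and it needs $\eta_n=d^{2-o(1)}$ when $n$ is nearly linear in $d$.

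For independent statistics, any diverging number of strong signals would do. Here all but an $O(1/d)$ fraction of the pairs are asymptotically independent, so one might expect the same. We show that the truth lies in between and depends on the shape of the matrix.

### 1.2 Overview of our results

Our assumptions are stated in Sections 2 and 3. They require fixed rank, $d_1\asymp d_2$, leverage scores of order $1/d$, $n\gg d\log^5d$, a matching signal-to-noise condition, and the linear expansion that MDXY establish for their statistics.

The *balance* of an entry is the smaller of its row and column leverage scores divided by the larger. Let $\omega$ be the largest balance among the null entries. We assume that it is nearly attained by a positive fraction of them. With flat leverage, $\omega=d_2/d_1$. Suppose there are $\eta_n=d^{\gamma+o(1)}$ strong signals. The results are as follows.

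| | $1-\omega<\gamma<2$ | $0<\gamma<1-\omega$ |
|---|---|---|
| Null counts of size $\eta_n$ | concentrated | stable, of index $\kappa=\sqrt{\omega/(1-\gamma)}$ |
| Asymptotic FDR of SDA | at most $\alpha$ | at least $\mathbb E\min\{1,\alpha\mathsf R_\kappa\}\asymp\alpha^\kappa$ |
| Recovery boundary, in units of $\sqrt{2\log d}$ standard errors | $\sqrt{2-\gamma}$ | $\big(1+\sqrt{\omega(1-\gamma)}\big)/\sqrt{1+\omega}$ |

Here $\mathsf R_\kappa$ is the ratio of two independent positive $\kappa$-stable variables. The FDR lower bound assumes that all signals are strong. The last row concerns Gaussian noise and arbitrary procedures that make $o_p(\eta_n)$ false rejections.

The mechanism is easiest to see for a flat matrix of rank one. The standardized noise at $(i,j)$ is approximately $\sqrt\rho\,g_i+\sqrt{1-\rho}\,g'_j$, with independent standard normals and $\rho=1/(1+\omega)$. An exceedance of $u\sqrt{2\log d}$ typically uses $g_i\approx\sqrt\rho\,u\sqrt{2\log d}$. No such row exists once $u^2>1+\omega$, that is, once the expected number $d^{2-u^2}$ of exceedances falls below $d^{1-\omega}$.

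Beyond this point the count *freezes* onto a few extreme rows. Different rows produce the positive and the negative exceedances, so one count no longer estimates the other.

### 1.3 Related work

Entrywise inference for matrix completion was developed by Chen, Fan, Ma and Yan (2019), Xia and Yuan (2021), and Ma and Xia (2024). The threshold used by SDA goes back to Barber and Candès (2015). Its use with data splitting was justified under dependence conditions by Du, Guo, Sun and Zou (2023) and by Dai, Lin, Xing and Liu (2023).

The closest negative result is that of Zhang (2026). He shows that this threshold can fail badly for dependent scores, for example under Gaussian factor models and for certain exchangeable uncorrelated scores. Dobriban (2026) and Lei (2026) give Gaussian counterexamples for the procedure of Benjamini and Hochberg (1995). Those results use dependence shared by a large part of the family. Ours concerns the sparse dependence that model (1) itself generates, and it locates the boundary between validity and failure. Heiny, Jiang, Pham and Qi (2026) study the maximum of a related row–column Gaussian field, whereas we need polynomially large exceedance counts.

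Freezing comes from the random energy model of Derrida (1981). Stable limits for sums of random exponentials were proved by Bovier, Kurkova and Löwe (2002) and by Ben Arous, Bogachev and Molchanov (2005). We borrow that picture. The variational form of our boundary is also familiar from generalized random energy models (Bolthausen and Kistler, 2006). Our summands are neither explicit nor identically distributed, so we obtain their tails from log-concavity and a dilation argument. Our Gaussian coupling adapts the martingale embedding idea of Eldan, Mikulincer and Zhai (2020).

For independent Gaussian statistics the recovery boundary is $\sqrt{2\log(q/\eta_n)}$; see Butucea, Ndaoud, Stepanova and Tsybakov (2018) and Abraham, Castillo and Roquain (2024). Our boundary agrees with it above the transition and is strictly smaller below.

### 1.4 Outline of the paper

Section 2 describes the joint law of the individual statistics. Section 3 establishes the transition for SDA, and Section 4 treats arbitrary procedures. Section 5 lists what remains open. All proofs are in the Supplement.

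Limits are taken as $d\to\infty$, and
$$
\ell:=\sqrt{2\log d},\qquad \mathbf e:=(1,0)^\top.
$$
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $\ell_p$ norm on $\mathbb R^2$, and $\|\cdot\|_{\rm op}$ for the operator norm. We identify $T=e_ie_j^\top$ with $(i,j)$. A *line* is a row or a column, and $T\in v$ means that $T$ lies in the line $v$. Positive constants $c,C$ may change between occurrences.

## 2 Individual Tests and Their Joint Law

Let $M=U\Lambda V^\top$ be the singular value decomposition, let $U_i$ and $V_j$ be the rows of $U$ and $V$, and let $\lambda_{\min}$ be the smallest nonzero singular value.

**Assumption 1.** The rank $r$ is fixed, and $d_1/d_2$ and the condition number are bounded. For a constant $c_0>0$, all leverage scores $\|U_i\|^2$ and $\|V_j\|^2$ lie in $[c_0/d,\,1/(c_0d)]$. The law of $\xi_k/\sigma$ is fixed, centered and sub-Gaussian. The sample size is even, at most polynomial in $d$, and satisfies
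$$
\frac{n}{d\log^5d}\to\infty,\qquad \frac{\lambda_{\min}}{\sigma}\sqrt{\frac{n}{d^3\log^4d}}\to\infty .
$$

Let $\mathcal P(A)=UU^\top A+AVV^\top-UU^\top AVV^\top$ be the projection onto the tangent space at $M$. The signal at $T$, in full-sample standard errors, is
$$
\delta_T=\frac{\langle M,T\rangle-\theta_T}{\bar\sigma\,\|\mathcal P(T)\|},\qquad \bar\sigma=\sigma\sqrt{d_1d_2/n}.
$$
Split the sample into halves $\mathcal D_1$ and $\mathcal D_2$, and let $W_T^{(m)}$ be a test statistic computed from $\mathcal D_m$. We use only the following property of these statistics.

**Assumption 2.** For $m=1,2$, uniformly over $T\in\mathcal H$,
$$
W_T^{(m)}=\big(1+o_p(\ell^{-2})\big)\left(\frac{\delta_T}{\sqrt2}+\sqrt{\frac{2d_1d_2}{n}}\sum_{k\in\mathcal D_m}\frac{\xi_k\langle X_k,\mathcal P(T)\rangle}{\sigma\|\mathcal P(T)\|}+o_p(\ell^{-2})\right).
$$

MDXY obtain this expansion for their debiased statistics in the proofs of their Theorems 1, 3 and 4, building on Ma and Xia (2024). For each entry, both remainders are $O(h_n)$ outside an event of arbitrarily small polynomial probability. In our setting
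$$
h_n\asymp\sqrt{d\log^2d/n}\,\big(1+\sigma d/\lambda_{\min}\big).
$$
Assumption 1 makes this $o(\ell^{-2})$, so their statistics satisfy Assumption 2.

To describe all statistics at once, we attach a weight and a unit vector to each of the two lines through $T=(i,j)$:
$$
\rho_{T,i}=\frac{\|V_j\|^2}{\|U_i\|^2+\|V_j\|^2},\quad x_{T,i}=\frac{V_j}{\|V_j\|},\qquad
\rho_{T,j}=1-\rho_{T,i},\quad x_{T,j}=\frac{U_i}{\|U_i\|}.
$$
All weights lie in $[c,1-c]$. Given independent $2\times r$ standard Gaussian matrices $G_v$, one for each line, define
$$
Z_T=\sum_{v\ni T}\sqrt{\rho_{T,v}}\;G_vx_{T,v}\ \sim N(0,I_2).
$$
Finally, put $\mathbf W_T=\big(W_T^{(1)}+W_T^{(2)},\ W_T^{(1)}-W_T^{(2)}\big)^\top/\sqrt2$.

**Proposition 1 (Gaussian representation).** *Under Assumptions 1 and 2, there are a coupling of the data with $(G_v)$ and a deterministic $\varepsilon_n=o(1/\ell)$ such that, with probability tending to one,*
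$$
\|\mathbf W_T-\delta_T\mathbf e-Z_T\|_1\le\varepsilon_n\big(1+|\delta_T|/\ell\big)\qquad\text{for all }T\in\mathcal H. \tag{2}
$$

A shift of size $o(1/\ell)$ changes the relevant tail probabilities by a factor $1+o(1)$. For this reason no condition on $h_nq_0/\eta_n$ appears below.

## 3 Multiple Tests

Let $\mathcal H_0$ and $\mathcal H_1$ be the null and non-null entries, with $q_0=|\mathcal H_0|$. The false discovery proportion (FDP) is the number of false rejections divided by the number of rejections, with $0/0=0$. The FDR is its expectation.

### 3.1 Symmetric Data Aggregation

We treat all three aggregation rules discussed by MDXY. Define
$$
S_T=\operatorname{sign}\big(W_T^{(1)}W_T^{(2)}\big)\,f\big(|W_T^{(1)}|,|W_T^{(2)}|\big),
$$
where $f(a,b)$ is $\sqrt{2ab}$, $\sqrt2\min(a,b)$ or $(a+b)/\sqrt2$. For a fixed $\alpha\in(0,1)$, SDA rejects $H_{0T}$ when $S_T>L$, where
$$
L=\inf\left\{t>0:\ \frac{k_n+\#\{T:S_T<-t\}}{\#\{T:S_T>t\}\vee1}\le\alpha\right\}. \tag{3}
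$$
The first choice of $f$ with $k_n=0$ gives exactly the rejections of Algorithm 1 of MDXY. We allow any offset $0\le k_n=o(\eta_n)$, which includes the usual correction $k_n=1$.

### 3.2 Dependence among Test Statistics

The balance of $T=(i,j)$ is
$$
\omega_T=\min\big\{\|U_i\|^2/\|V_j\|^2,\ \|V_j\|^2/\|U_i\|^2\big\}.
$$
The larger of the two weights of $T$ equals $1/(1+\omega_T)$.

**Assumption 3.** We have $\max_{T\in\mathcal H_0}\omega_T\to\omega\in(0,1]$, and for every $\epsilon>0$,
$$
\liminf\ d^{-2}\,\#\{T\in\mathcal H_0:\omega_T\ge\omega-\epsilon\}>0 .
$$

This rules out a maximum that is approached only on a negligible set of entries. If $q_0\asymp d^2$, $\|U_i\|^2=r/d_1$ and $\|V_j\|^2=r/d_2$, it holds with $\omega=\lim d_2/d_1$. If instead $\|U_i\|^2\le\mu r/d_1$ and $\|V_j\|^2\ge r/(\mu d_2)$, then $\omega_T\le\mu^2d_2/d_1$. Thus $\omega<1$ for all sufficiently rectangular matrices with a given $\mu$.

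The behavior of SDA is governed by the null counts
$$
N_\pm(t)=\#\{T\in\mathcal H_0:\pm S_T>t\}.
$$
Let $\pi(t)$ be the probability that a score built from two independent standard normals exceeds $t$. It satisfies $\pi(u\ell)=d^{-u^2+o(1)}$.

**Proposition 2 (Concentration).** *Let Assumptions 1–3 hold and let $0<u<\sqrt2$. There is a deterministic function $0\le\mu_n(t)\le q_0\pi(t)$ such that*
$$
\sup_{0\le t\le u\ell}\frac{|N_\pm(t)-\mu_n(t)|}{d^2\pi(t)}\to_p0 .
$$
*If $u<\sqrt{1+\omega}$, then $\mu_n(t)\ge cd^2\pi(t)$ on this range, and so $N_+(t)/N_-(t)\to_p1$ uniformly there.*

The range $u<\sqrt{1+\omega}$ in the last statement cannot be enlarged. For $0<\gamma\le2$, define
$$
\psi(\gamma)=\begin{cases}\sqrt{2-\gamma},&\gamma\ge1-\omega,\\[4pt] \dfrac{1+\sqrt{\omega(1-\gamma)}}{\sqrt{1+\omega}},&\gamma<1-\omega.\end{cases}
$$
This function is continuous, and $\psi(\gamma)<\sqrt{2-\gamma}$ when $\gamma<1-\omega$.

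**Proposition 3 (Freezing).** *Let Assumptions 1–3 hold, let $\eta_n=d^{\gamma+o(1)}$ with $0<\gamma<1-\omega$, and put $\kappa=\sqrt{\omega/(1-\gamma)}$. There are a constant $\beta>0$, deterministic levels $t_n=(\psi(\gamma)+o(1))\ell$, and random variables $\Sigma_n^\pm$ such that, for every fixed $x\in\mathbb R$,*
$$
N_\pm(t_n+x/\ell)/\eta_n=e^{-\beta x}\,\Sigma_n^\pm+o_p(1).
$$
*The pair $(\Sigma_n^+,\Sigma_n^-)$ converges in law to two independent variables, each with Laplace transform $\exp\{-\Gamma(1-\kappa)\lambda^\kappa\}$.*

The limit depends on the rank and the singular vectors only through $\omega$. It is the same for the three aggregation rules.

### 3.3 Theoretical Guarantees

We call $\mathcal S\subset\mathcal H_1$ a *strong set of exponent $\gamma$* if, for some fixed $\epsilon>0$,
$$
\eta_n:=|\mathcal S|=d^{\gamma+o(1)}\qquad\text{and}\qquad\min_{T\in\mathcal S}|\delta_T|\ge(\psi(\gamma)+\epsilon)\,\ell. \tag{4}
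$$
The strong signals of MDXY satisfy the second condition.

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose there is a strong set $\mathcal S$ of exponent $\gamma>1-\omega$. The other non-nulls may be arbitrary. Then SDA satisfies*
$$
\mathrm{FDP}\le\alpha+o_p(1),
$$
*and it rejects all but $o_p(\eta_n)$ members of $\mathcal S$.*

The exponent $3/2$ is thus replaced by one that is smaller than $1$, even at nearly linear sample size. For a square matrix with flat leverage, every positive power of $d$ suffices.

### 3.4 Failure below the Threshold

Let $\mathsf R_\kappa$ be the ratio of the two limits in Proposition 3. Its law is that of Lamperti (1958); see also James (2010). With the inverse cotangent taking values in $(0,\pi)$,
$$
\mathbb P(\mathsf R_\kappa>x)=\frac1{\pi\kappa}\operatorname{arccot}\frac{x^\kappa+\cos\pi\kappa}{\sin\pi\kappa},\qquad x>0. \tag{5}
$$

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that $\mathcal H_1$ is a strong set of exponent $0<\gamma<1-\omega$. Put $\kappa=\sqrt{\omega/(1-\gamma)}$. Then SDA rejects all but $o_p(\eta_n)$ non-nulls, but for every $b\in(0,1)$,*
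$$
\liminf\mathbb P(\mathrm{FDP}>b)\ge\mathbb P(\alpha\mathsf R_\kappa>b).
$$
*Consequently $\liminf\mathrm{FDR}\ge\mathbb E\min\{1,\alpha\mathsf R_\kappa\}$. This bound is strictly larger than $\alpha$ for every $\alpha\le1/2$, and*
$$
\mathbb E\min\{1,\alpha\mathsf R_\kappa\}\sim\frac{\sin\pi\kappa}{\pi\kappa(1-\kappa)}\,\alpha^\kappa\qquad\text{as }\alpha\to0 .
$$

The theorem applies to every matrix satisfying the assumptions, wherever the signals are placed and however large they are. Dividing the nominal level by a constant cannot restore control at all levels.

**An example.** Let $d_1=8d_2$, let every entry of $M$ equal $\sigma$, and take any polynomial $n\gg d\log^5d$. Test all entries, with $\theta_T=0$ at $\lceil\sqrt d\rceil$ of them and $\theta_T=\sigma$ elsewhere. Then $\omega=1/8$ and $\kappa=1/2$, so $\mathsf R_\kappa$ is the square of a standard Cauchy variable. Hence
$$
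\liminf\mathrm{FDR}\ge\frac2\pi\Big(\sqrt\alpha+\arctan\sqrt\alpha-\alpha\arctan\frac1{\sqrt\alpha}\Big).
$$
The right side exceeds $0.31$ at $\alpha=0.1$ and exceeds $0.11$ at $\alpha=0.01$.

The failure is caused by estimating the null count from the negative tail. Using its expectation instead gives the Benjamini–Hochberg rule for the same scores. That rule remains valid, under a stronger signal condition.

**Corollary 1.** *Let Assumptions 1–3 hold. Suppose that, for some $\gamma,\epsilon>0$, a set of $\eta_n=d^{\gamma+o(1)}$ entries has $|\delta_T|\ge(\sqrt{2-\gamma}+\epsilon)\ell$. Replace the numerator in (3) by $q\pi(t)$. The resulting rule has $\mathrm{FDP}\le\alpha+o_p(1)$ and rejects all but $o_p(\eta_n)$ of these entries.*

## 4 Limits on Signal Strength

We next show that the transition is a feature of the model and is not specific to SDA. The function $\psi$ is the exact boundary for recovering the strong signals with few false rejections.

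**Theorem 3.** *Let $0<\gamma<2$.*

*(a) Under Assumptions 1–3 and (4), the rule that rejects when $S_T>(\psi(\gamma)+\epsilon/2)\ell$ makes $o_p(\eta_n)$ false rejections and misses $o_p(\eta_n)$ members of $\mathcal S$.*

*(b) Let the noise be Gaussian. Test all entries against $\theta_T=\langle M_0,T\rangle$, where $M_0$ satisfies Assumptions 1 and 3 with all entries regarded as null. For every $\epsilon\in(0,\psi(\gamma))$ there is $c_*>0$ with the following property. For every sequence of procedures, even one that knows $M_0$, $\sigma$ and $\gamma$, there is a sequence $M$ such that:*

- *$M$ satisfies Assumptions 1 and 3 with the same $\omega$;*
- *a set $\mathcal S$ of $\eta_n\asymp d^\gamma$ entries has $|\delta_T|\ge(\psi(\gamma)-\epsilon)\ell$;*
- *with probability tending to one, the procedure either makes more than $d^{\gamma+c_*}$ false rejections or rejects at most $\epsilon\eta_n$ members of $\mathcal S$.*

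With $\rho=1/(1+\omega)$, the boundary can be written as
$$
\psi(\gamma)=\max\big\{a\sqrt\rho+b\sqrt{1-\rho}:\ a^2+b^2\le2-\gamma,\ \ 0\le a,b\le1\big\}. \tag{6}
$$
The maximizer is $\sqrt{2-\gamma}\,(\sqrt\rho,\sqrt{1-\rho})$ if $\gamma\ge1-\omega$, and $(1,\sqrt{1-\gamma})$ otherwise. In the lower bound, $a\ell$ and $b\ell$ are shifts hidden in some rows and columns. A shift larger than $\ell$ cannot be hidden among $d$ rows, and this constraint becomes active at $\gamma=1-\omega$.

Theorem 3 compares the false rejections with the number of strong signals. This criterion differs from FDR control. The alternatives in (b) also contain weaker signals, and discovering those enlarges the error budget of an FDR procedure.

## 5 Concluding Remarks

Under Assumptions 1–3, the number of strong signals that SDA needs for testing entries can be lowered from $d^{3/2}$ to $d^{1-\omega+o(1)}$, and no further. Below this point its FDR is inflated to at least a fractional power of the nominal level.

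We have not treated SDA in the critical case $\gamma=1-\omega$. Theorem 2 gives a lower bound on the FDP and not its exact limit, since the threshold may stop at an earlier level. Growing rank, unbounded aspect ratios and general linear forms are also outside our assumptions. The approximations improve only logarithmically in $d$, so the constants in the example are asymptotic statements and not finite-sample predictions.

---

# Supplement to "A Freezing Transition in Multiple Testing for Noisy Matrix Completion"

## A Proofs of Main Results

### A.1 Notation and two lemmas

Let $p=2,1,\infty$ for the product, minimum and sum rules, respectively, and define
$$
A(t,h)=\{z\in\mathbb R^2:\ |z_1|>\|(t,z_2)\|_p+h\}.
$$
For $t\ge0$, direct calculation shows that $S_T>t$ if and only if $\mathbf W_T\in A(t,0)$. The event $S_T<-t$ is the same with the two coordinates interchanged.

The function $|z_1|-\|(t,z_2)\|_p$ is 1-Lipschitz for $\|\cdot\|_1$. So on the event (2),
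$$
\#\{T\in\mathcal H_0:Z_T\in A(t,\varepsilon_n)\}\le N_+(t)\le\#\{T\in\mathcal H_0:Z_T\in A(t,-\varepsilon_n)\}. \tag{7}
$$
The same bounds hold for $N_-$ after interchanging the two rows of every $G_v$. This operation preserves the law of $(G_v)$.

For $\zeta\sim N(0,I_2)$ and $m\in\mathbb R^2$, put
$$
\pi(t,h)=\mathbb P(\zeta\in A(t,h)),\qquad \Psi(m,t)=\mathbb P\big(m_1+\zeta_1>\|(t,m_2+\zeta_2)\|_p\big).
$$
Thus $\pi(t)=\pi(t,0)$.

**Lemma 1.** *Fix $K<\infty$.*

*(a) Uniformly over $\|m\|\le K$ and $0\le t\le K$,*
$$
d^{-(t-m_1)^2-m_2^2-o(1)}\le\Psi(\ell m,\ell t)\le d^{-(t-m_1)_+^2}.
$$

*(b) The function $\log\Psi$ is $O(\ell)$-Lipschitz on the ball of radius $K\ell$.*

*(c) Suppose $m/\ell\to(a,0)$ and $t/\ell\to b>\max(a,0)$. If $m'$ and $t'$ are $O(1/\ell)$, then*
$$
\log\frac{\Psi(m+m',t+t')}{\Psi(m,t)}=\ell(b-a)(m_1'-t')+o(1).
$$

*(d) Uniformly over $t,t'\in[0,K\ell]$ with $|t-t'|+|h|=o(1/\ell)$, we have $\pi(t',h)/\pi(t)\to1$.*

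**Lemma 2.** *Let $T\in v$, $t\ge0$ and $|h|\le1$. The Lebesgue density $f^{t,h}_{T,v}$ of $G_v$ given $Z_T\in A(t,h)$ satisfies*
$$
f^{t,h}_{T,v}(g)\le C_1\sum_\pm\exp\Big(-c_1\big\|g\mp t\sqrt{\rho_{T,v}}\,\mathbf e\,x_{T,v}^\top\big\|^2\Big),
$$
*where $c_1,C_1>0$ depend only on $r$ and $c_0$.*

These lemmas and Proposition 1 are proved in Section B.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^{2\times r}$, and put
$$
w=\ell^{-0.9},\qquad B=\{g:\|g\|\le\ell+w\}.
$$
There are at most $2d$ lines, $e^{\ell^2/2}=d$, and $\mathbb P(\|G_v\|>s)\le C(1+s)^{2r}e^{-s^2/2}$. Hence
$$
\sum_v\mathbb P(G_v\notin B)\le C\ell^{2r}e^{-\ell^{0.1}}\to0. \tag{8}
$$
We often use the fact that an asymptotic statement proved along every admissible sequence holds uniformly.

### A.2 Proof of Proposition 2

All sums over $T$ in this proof run over null entries. Let $\Delta=\ell^{-1.1}$.

**Step 1: truncation.** For $T\in v$, let $g^\perp$ be the component of $g$ orthogonal to $\mathbf e\,x_{T,v}^\top$, and put $\bar f_{T,v}(g)=2C_1e^{-c_1\|g^\perp\|^2}$. By Lemma 2,
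$$
f^{t,h}_{T,v}\le\bar f_{T,v},\qquad \sum_{k\ge0}f^{k\Delta,h}_{T,v}\le C\Delta^{-1}\bar f_{T,v}. \tag{9}
$$
Let $\mathcal O=\{\ell-w<\|g\|\le\ell+w\}$. For fixed $g^\perp$ with $\|g^\perp\|\le\ell/2$, the section of $\mathcal O$ has length $O(w)$. The region $\|g^\perp\|>\ell/2$ contributes $O(\ell e^{-c\ell^2})$ to the integral of $\bar f_{T,v}$ over $\mathcal O$. Therefore
$$
\int_{\mathcal O}\bar f_{T,v}\le Cw. \tag{10}
$$

Define
$$
Q_v(g)=\frac{1}{d^2\varphi(g)}\sum_{T\in v}\bar f_{T,v}(g),\qquad K_v=\{g\in B:Q_v(g)\le\ell^{-1/2}\}.
$$
If $\|g\|\le\ell-w$, then
$$
Q_v(g)\le Cd^{-1}e^{(\ell-w)^2/2}\le Ce^{-\ell^{0.1}}. \tag{11}
$$
So $K_v$ contains this ball for large $d$. By (8), (10) and Markov's inequality,
$$
\sum_v\mathbb P(G_v\notin K_v)\le o(1)+\ell^{1/2}\sum_v\int_{\mathcal O}Q_v\varphi\le o(1)+C\ell^{1/2}w\to0 .
$$
We may therefore replace the counts in (7) by
$$
\widetilde N(t,h)=\sum_T\mathbb I\{Z_T\in A(t,h),\ G_v\in K_v\text{ for both lines }v\ni T\}.
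$$
Put $\mu_n(t,h)=\mathbb E\widetilde N(t,h)$ and $\mu_n(t)=\mu_n(t,0)$. Clearly $\mu_n(t)\le q_0\pi(t)$.

**Step 2: variance.** Entries with no common line give independent summands. Distinct entries in a line $v$ are conditionally independent given $G_v$. By Bayes' formula,
$$
\mathbb P(Z_T\in A(t,h)\mid G_v=g)=\pi(t,h)f^{t,h}_{T,v}(g)/\varphi(g).
$$
Bounding each nonzero covariance by the corresponding second moment gives
$$
\frac{\operatorname{Var}\widetilde N(t,h)}{d^4\pi(t,h)^2}\le\frac1{d^2\pi(t,h)}+\frac1{d^2}\sum_v\sum_{T\in v}\int_{K_v}Q_v\,f^{t,h}_{T,v}.
$$
Sum this over $h=\pm\varepsilon_n$ and over the $O(\ell^{2.1})$ points $t=k\Delta\le u\ell+\Delta$. On the inner ball use (11). On $K_v\cap\mathcal O$ use $Q_v\le\ell^{-1/2}$ together with (9) and (10). The total is at most
$$
C\ell^{2.1}\big(d^{u^2-2+o(1)}+e^{-\ell^{0.1}}\big)+C\ell^{-1/2}w/\Delta=o(1).
$$
By Chebyshev's inequality, $\widetilde N(t,h)-\mu_n(t,h)=o_p(d^2\pi(t,h))$ uniformly on the grid.

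**Step 3: interpolation.** Let $k\Delta\le t\le(k+1)\Delta$. With probability tending to one, simultaneously for all such $t$,
$$
\widetilde N((k+1)\Delta,\varepsilon_n)\le N_+(t)\le\widetilde N(k\Delta,-\varepsilon_n).
$$
The number $\mu_n(t)$ lies between the means of these two bounds. By Lemma 1(d), the means differ by at most
$$
d^2\{\pi(k\Delta,-\varepsilon_n)-\pi((k+1)\Delta,\varepsilon_n)\}=o(d^2\pi(t)).
$$
This proves the first claim for $N_+$. Interchanging the rows of the $G_v$ proves it for $N_-$, with the same $\mu_n$.

**Step 4: lower bound.** Suppose $u^2<1+\omega-\epsilon$ for some $\epsilon>0$. By Assumption 3, at least $cd^2$ null entries have $\omega_T\ge\omega-\epsilon$. For both lines through such an entry, $t\sqrt{\rho_{T,v}}\le(1-c')\ell$ whenever $t\le u\ell$.

By Lemma 2, given $Z_T\in A(t,0)$, both matrices $G_v$ then have norm at most $\ell-w$ with probability $1-o(1)$. Each such entry contributes $(1-o(1))\pi(t)$ to $\mu_n(t)$. ∎

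### A.3 Proofs of Theorem 1 and Corollary 1

We first record that (4) implies
$$
\#\{T\in\mathcal S:\ S_T\le(\psi(\gamma)+\epsilon/2)\ell\}=o_p(\eta_n). \tag{12}
$$
Indeed, $S_T>t$ whenever $|\mathbf W_{T,1}|-|\mathbf W_{T,2}|>t$. On the event (2), an entry counted in (12) must therefore have $\|Z_T\|_1>\epsilon\ell/4$. This has probability $o(1)$, and Markov's inequality gives (12).

Since $\gamma>1-\omega$, we can choose $u$ with
$$
\sqrt{2-\gamma}<u<\min\{\sqrt{1+\omega},\ \sqrt{2-\gamma}+\epsilon/2\}.
$$
Suppose $S_T<-u\ell$ for some $T\in\mathcal H$. Then $|\mathbf W_{T,2}|>\max\{u\ell,|\mathbf W_{T,1}|\}$. With probability tending to one, (2) holds and $\max_T\|Z_T\|\le2\ell$. On that event the inequality first forces $|\delta_T|\le3\ell$, and then $|Z_{T,2}|>u\ell-1$.

The expected number of entries with the last property is at most $d^{2-u^2+o(1)}=o(\eta_n)$. Together with (12), this shows that the ratio in (3) is $o_p(1)$ at $t=u\ell$. Thus $L\le u\ell$ with probability tending to one, and (12) gives the power statement.

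The counts in (3) are right-continuous, so the inequality in (3) holds at $t=L$. By Proposition 2,
$$
\mathrm{FDP}\le\alpha\,N_+(L)/N_-(L)=\alpha+o_p(1).
$$

For Corollary 1, choose $\sqrt{2-\gamma}<u<\min\{\sqrt2,\sqrt{2-\gamma}+\epsilon/2\}$. Then $q\pi(u\ell)=o(\eta_n)$, and (12) holds with $\sqrt{2-\gamma}$ in place of $\psi(\gamma)$. So the new threshold $L'$ is at most $u\ell$ with probability tending to one, which gives the power statement. Since $q\asymp d^2$, the first part of Proposition 2 gives
$$
\mathrm{FDP}\le\alpha N_+(L')/(q\pi(L'))\le\alpha+o_p(1).\qquad∎
$$

### A.4 Proof of Proposition 3

Write $\eta=\eta_n$ and put
$$
\rho=\frac1{1+\omega},\qquad y=\sqrt{1-\gamma},\qquad u=\psi(\gamma)=\sqrt\rho+y\sqrt{1-\rho},\qquad\beta=\frac{y}{\sqrt{1-\rho}}.
$$
Then $1/\kappa=y\sqrt{\rho/(1-\rho)}>1$ and $u\sqrt\rho>1$.

Assign each null entry to the line through it with the larger weight. Let $\mathcal E_v$ be the set of entries assigned to $v$. For $T\in\mathcal E_v$, abbreviate $\rho_T=\rho_{T,v}$ and $x_T=x_{T,v}$. By Assumptions 1 and 3, $\rho-o(1)\le\rho_T\le1-c$.

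For $t+h\ge0$, the conditional mean of $\#\{T\in\mathcal E_v:Z_T\in A(t,h)\}$ given $G_v=g$ is
$$
F_v(g;t,h)=\sum_{T\in\mathcal E_v}\sum_\pm\Psi\left(\frac{\pm\sqrt{\rho_T}\,gx_T-h\mathbf e}{\sqrt{1-\rho_T}},\ \frac t{\sqrt{1-\rho_T}}\right). \tag{13}
$$
These conditional means are independent across lines. We show that their sum has a stable limit and approximates the count.

**Step 1: an upper bound.** For $\rho'\in[\rho,1)$ and $s\in[0,1]$, let
$$
J(\rho',s)=(u-s\sqrt{\rho'})^2/(1-\rho').
$$
The derivative of $(u-a)/\sqrt{1-a^2}$ has the sign of $ua-1$. So $J(\rho',1)$ is strictly increasing in $\rho'$, starting from $J(\rho,1)=1-\gamma$. Expanding the square gives
$$
J(\rho',s)\ge J(\rho',1)+2(1-s)/\kappa. \tag{14}
$$

Let $g\in B$, $t=(u+o(1))\ell$ and $|h|\le1$. By Lemma 1(a), each term of (13) is at most
$$
d^{-J(\rho_T\vee\rho,\,s)+o(1)},\qquad s=\min\{1,\ (\pm\mathbf e^\top gx_T)_+/\ell\}. \tag{15}
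$$
There are at most $2d$ terms. Writing $g_{1\cdot}$ for the first row of $g$, we obtain
$$
F_v(g;t,h)\le d^{\,\gamma-\frac2\kappa(1-\|g_{1\cdot}\|/\ell)+o(1)}. \tag{16}
$$

**Step 2: scaling.** Suppose that $g\in B$, $t=(u+o(1))\ell$ and $F_v(g;t,0)\ge d^{\gamma-o(1)}$. We claim that, for fixed $s,x\in\mathbb R$ and $h=o(1/\ell)$,
$$
F_v\big(e^{s/\ell^2}g;\ t+x/\ell,\ h\big)=e^{s/\kappa-\beta x+o(1)}F_v(g;t,0). \tag{17}
$$

The terms of $F_v(g;t,0)$ that are smaller than $F_v(g;t,0)/(d\ell)$ contribute a fraction at most $2/\ell$. By Lemma 1(b), they remain negligible after the perturbation.

Every other term is at least $d^{\gamma-1-o(1)}$. For such a term, (14) and (15) force $\rho_T\to\rho$ and $\pm\mathbf e^\top gx_T/\ell\to1$. Since $g\in B$, it follows that $\pm gx_T/\ell\to\mathbf e$. Lemma 1(c) therefore applies with
$$
b-a=y,\qquad \ell m_1'\to s\sqrt{\rho/(1-\rho)},\qquad \ell t'\to x/\sqrt{1-\rho}.
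$$
Each such term is multiplied by $e^{s/\kappa-\beta x+o(1)}$, which proves (17).

**Step 3: choice of $t_n$.** Define
$$
H(z;t)=\sum_v\mathbb P\big(G_v\in B,\ F_v(G_v;t,0)>z\big).
$$
The function $F_v(\cdot\,;t,0)$ is real analytic, being a sum of Gaussian convolutions composed with linear maps. It is nonconstant unless $\mathcal E_v$ is empty. Indeed, it is smaller than $|\mathcal E_v|$ and tends to $|\mathcal E_v|$ along $g=\lambda\mathbf e\,x^\top$ for generic $x$. Its positive level sets are thus null sets, and $H(\eta;t)$ is continuous and nonincreasing in $t$.

Fix a small $\epsilon>0$. Step 1 with $u+\epsilon$ in place of $u$ shows that $H(\eta;(u+\epsilon)\ell)=0$ for large $d$.

For the other side, fix $\epsilon'>0$. At least $cd^2$ null entries have $\rho_T\le\rho+\epsilon'$. Cover the unit sphere of $\mathbb R^r$ by finitely many caps of radius $\epsilon'$. By pigeonhole, at least $c'd$ lines $v$ have a unit vector $\bar x_v$ such that at least $c'd$ of these entries lie in $\mathcal E_v$ and satisfy $\|x_T-\bar x_v\|\le\epsilon'$.

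The event $\|G_v-(1-\epsilon')\ell\,\mathbf e\,\bar x_v^\top\|\le1$ has probability $d^{-(1-\epsilon')^2+o(1)}$. On it, Lemma 1(a) gives
$$
F_v(G_v;(u-\epsilon)\ell,0)\ge d^{\,1-(y-\epsilon/\sqrt{1-\rho})^2-C\epsilon'-o(1)}.
$$
This exceeds $\eta$ if $\epsilon'$ is small enough. Hence $H(\eta;(u-\epsilon)\ell)\to\infty$.

We can therefore choose $t_n=(u+o(1))\ell$ with $H(\eta;t_n)=1$. From now on write
$$
H(z)=H(z;t_n),\qquad F_v=F_v(G_v;t_n,0)\,\mathbb I\{G_v\in B\}.
$$

**Step 4: regular variation.** Let $z\ge d^{\gamma-o(1)}$ and $E_v(z)=\{g\in B:F_v(g;t_n,0)>z\}$. By (16), $\|g\|=(1+o(1))\ell$ on this set. Dilation by $e^{s/\ell^2}$ therefore multiplies its Gaussian measure by $e^{-s+o(1)}$.

Fix $a>0$ and $s>\kappa\log a$. By (17), the dilated set lies in $E_v(az)\cup B^c$. Sum over $v$, use (8), and let $s\downarrow\kappa\log a$. This gives
$$
H(z)\le(a^\kappa+o(1))\,(H(az)+o(1)). \tag{18}
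$$
Apply (18) at $z=\eta$, and again at $z=a\eta$ with $1/a$ in place of $a$. We obtain
$$
H(a\eta)\to a^{-\kappa}\qquad\text{for every }a>0. \tag{19}
$$

**Step 5: small summands.** For fixed $\epsilon>0$, (16) and $1-s^2\le2(1-s)$ give
$$
\sum_v\mathbb E\big[F_v;\|G_v\|\le(1-\epsilon)\ell\big]\le\max_{0\le s\le1-\epsilon}d^{\,1-s^2+\gamma-\frac2\kappa(1-s)+o(1)}\le d^{\,\gamma-2\epsilon(1/\kappa-1)+o(1)}.
$$
So there is a sequence $\epsilon_n^*\to0$ with $\epsilon_n^*\ge1/\ell$ such that
$$
\sum_v\mathbb E\big[F_v;\|G_v\|\le(1-\epsilon_n^*)\ell\big]=o(\eta),\qquad \sum_v\mathbb P\big(\|G_v\|>(1-\epsilon_n^*)\ell\big)\le C\ell^{2r}d^{2\epsilon_n^*}. \tag{20}
$$
Put $z_n=\eta d^{-3\epsilon_n^*}=d^{\gamma+o(1)}$. Since $d^{-\epsilon_n^*}\le e^{-\ell/2}$, (20) implies
$$
\sum_v\mathbb E[F_v;F_v\le z_n]=o(\eta). \tag{21}
$$

Fix $\kappa'\in(\kappa,1)$. For $z_n/2\le z\le\eta/2$ we have $H(2z)\ge1$. So (18) gives $H(z)\le2^{\kappa'}H(2z)$ uniformly on this range, for large $d$. Thus $H(2^{-k}\eta)\le2^{k\kappa'}$ as long as $2^{-k}\eta\ge z_n/2$. Summing over dyadic intervals and adding (21),
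$$
\limsup\ \eta^{-1}\sum_v\mathbb E[F_v;F_v\le a\eta]\le Ca^{1-\kappa'},\qquad0<a<1. \tag{22}
$$

**Step 6: the stable limit.** Let $\chi_v^+=F_v/\eta$, and let $\chi_v^-$ be the same variable with the rows of $G_v$ interchanged. Put $\Sigma_n^\pm=\sum_v\chi_v^\pm$. The pairs $(\chi_v^+,\chi_v^-)$ are independent over $v$. By (19) and (22),
$$
\sum_v\mathbb E\big(1-e^{-\lambda\chi_v^\pm}\big)\to\int_0^\infty(1-e^{-\lambda a})\,\kappa a^{-\kappa-1}\,da=\Gamma(1-\kappa)\lambda^\kappa .
$$

Fix $a>0$. By (16), $\chi_v^+>a$ forces the first row of $G_v$ to have norm $(1+o(1))\ell$. Likewise $\chi_v^->a$ forces this for the second row. Hence $\max_v\mathbb P(\chi_v^\pm>a)\to0$. Moreover, for large $d$ the two events are disjoint, because each requires $G_v\in B$. By (22), letting $a\downarrow0$,
$$
\sum_v\mathbb E\big(1-e^{-\lambda_+\chi_v^+}\big)\big(1-e^{-\lambda_-\chi_v^-}\big)\to0 .
$$
Taking the product over $v$ gives
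$$
\mathbb E\,e^{-\lambda_+\Sigma_n^+-\lambda_-\Sigma_n^-}\to\exp\{-\Gamma(1-\kappa)(\lambda_+^\kappa+\lambda_-^\kappa)\}.
$$

**Step 7: from conditional means to counts.** Fix $x$, and let $t=t_n+x/\ell$ and $h=\pm\varepsilon_n$. Put $F'_v=F_v(G_v;t,h)\mathbb I\{G_v\in B\}$. By Lemma 1(b), $F_v'\le CF_v$. Use (17) for the lines with $F_v>z_n$ and (21) for the others. Since $\Sigma_n^+$ is tight,
$$
\eta^{-1}\sum_vF'_v=e^{-\beta x}\Sigma_n^++o_p(1).
$$

Let $N_v=\#\{T\in\mathcal E_v:Z_T\in A(t,h)\}\,\mathbb I\{G_v\in B\}$. Given $G_v$, this is a sum of independent indicators with mean $F'_v$. Therefore
$$
\mathbb E\big(|N_v-F'_v|\mid G_v\big)\le\min\{2F'_v,\sqrt{F'_v}\}.
$$
Use the first bound when $\|G_v\|\le(1-\epsilon_n^*)\ell$ and the second otherwise. By (16) and (20),
$$
\sum_v\mathbb E|N_v-F'_v|\le o(\eta)+d^{\gamma/2+o(1)}=o(\eta).
$$
Now (7) and (8) give the claim for $N_+$. The same argument with interchanged rows gives it for $N_-$. ∎

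### A.5 Proof of Theorem 2

By (12) and Proposition 3, the ratio in (3) at $t=t_n+x/\ell$ equals
$$
\frac{e^{-\beta x}\Sigma_n^-}{1+e^{-\beta x}\Sigma_n^+}+o_p(1). \tag{23}
$$
Taking $x$ large shows that $L\le(\psi(\gamma)+\epsilon/2)\ell$ with probability tending to one. The power statement follows from (12).

Fix $b<b_1<b_2<b_3<1$ and a compact set $K\subset(0,\infty)$. There is a finite set of values $x$ such that, whenever $\Sigma_n^+\in K$, one of them satisfies
$$
b_1<\frac{e^{-\beta x}\Sigma_n^+}{1+e^{-\beta x}\Sigma_n^+}<b_2 .
$$
If also $\alpha\Sigma_n^+>b_3\Sigma_n^-$, then (23) is at most $\alpha b_2/b_3+o_p(1)$ at this $x$. Outside an event of vanishing probability, we then have $L\le t=t_n+x/\ell$. There are only $\eta_n$ non-nulls, so
$$
\mathrm{FDP}\ge\frac{N_+(L)}{N_+(L)+\eta_n}\ge\frac{N_+(t)}{N_+(t)+\eta_n}\ge b_1-o_p(1).
$$
Letting $K\uparrow(0,\infty)$ and $b_3\downarrow b$ proves the tail bound. Integrating over $b$ and applying Fatou's lemma proves the FDR bound.

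The variables $\mathsf R_\kappa$ and $1/\mathsf R_\kappa$ have the same continuous law. For $x>1$ and $\alpha\le1/2$,
$$
\tfrac12\big(\min\{1,\alpha x\}+\alpha/x\big)>\alpha,
$$
because the left side either equals $\alpha(x+1/x)/2$ or exceeds $1/2$. Thus $\mathbb E\min\{1,\alpha\mathsf R_\kappa\}>\alpha$.

Finally, (5) gives $\mathbb P(\mathsf R_\kappa>x)\sim x^{-\kappa}\sin(\pi\kappa)/(\pi\kappa)$ as $x\to\infty$. Dominated convergence in $\alpha^{-\kappa}\int_0^1\mathbb P(\mathsf R_\kappa>b/\alpha)\,db$ gives the last claim. ∎

### A.6 Proof of Theorem 3

**Part (a).** The missed signals are controlled by (12). Let $t=(\psi(\gamma)+\epsilon/2)\ell$. If $\gamma\ge1-\omega$, the upper bound in (7) has mean at most $d^{2-(\psi(\gamma)+\epsilon/2)^2+o(1)}=o(\eta_n)$. If $\gamma<1-\omega$, then for every fixed $x$ we have $N_+(t)\le N_+(t_n+x/\ell)$ for large $d$. Let $x\to\infty$ in Proposition 3.

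**Part (b).** Write $M_0=U\Lambda V^\top$ and $\rho=1/(1+\omega)$. Fix a small $\epsilon'>0$.

*Step 1: the alternatives.* Partition the rows into a bounded number of cells on which $\sqrt d\,U_i$ varies by at most $\epsilon'$. Do the same for the columns. By Assumption 3, some pair of cells $(\mathcal R,\mathcal C)$ contains at least $cd^2$ entries with $\omega_T\ge\omega-\epsilon'$. In particular $|\mathcal R|,|\mathcal C|\asymp d$.

On $\mathcal R\times\mathcal C$, either all row weights or all column weights equal $\rho+O(\epsilon')$. The argument is symmetric, so assume the former. There are also unit vectors $x,y$ with $V_j/\|V_j\|=x+O(\epsilon')$ on $\mathcal C$ and $U_i/\|U_i\|=y+O(\epsilon')$ on $\mathcal R$.

Let $(a,b)$ be $1-\epsilon'$ times the maximizer in (6). Choose $c_*>0$ with
$$
\max(a^2,b^2)+c_*<1,\qquad a^2+b^2+2c_*<2-\gamma. \tag{24}
$$
For $I\subset\mathcal R$ and $J\subset\mathcal C$, define
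$$
M_{I,J}=\big(U+a\ell\bar\sigma\,\mathbf 1_Ix^\top\Lambda^{-1}\big)\,\Lambda\,\big(V+b\ell\bar\sigma\,\mathbf 1_Jy^\top\Lambda^{-1}\big)^\top .
$$
By Assumption 1, $\ell\bar\sigma/\lambda_{\min}=o(d^{-1/2})$. So $M_{I,J}$ has rank $r$, and its leverage scores and singular values are $1+o(1)$ times those of $M_0$, uniformly in $I$ and $J$.

All entries in $I^c\times J^c$ are null. Hence Assumptions 1 and 3 hold whenever $|I|,|J|=o(d)$. On $\mathcal S=I\times J$,
$$
\delta_T/\ell=a\sqrt\rho+b\sqrt{1-\rho}+O(\epsilon')+o(1)\ge\psi(\gamma)-\epsilon,
$$
provided $\epsilon'$ is small enough.

*Step 2: change of measure.* Let $M'$ be obtained from $M=M_{I,J}$ by deleting one row from $I$, one column from $J$, or one of each. Put $e_*=a^2$, $b^2$ or $a^2+b^2$, respectively. Then
$$
\|M-M'\|^2=(e_*+o(1))\ell^2\bar\sigma^2,
$$
and every entry of $M-M'$ is $O(\ell\bar\sigma/\sqrt d)$.

Under $M$ and given the design, the log-likelihood ratio is $N(D/2,D)$, where $D=\sigma^{-2}\sum_k\langle M-M',X_k\rangle^2$. We have $\mathbb ED=(e_*+o(1))\ell^2$ and $\operatorname{Var}D=O(\ell^4d/n)$. The log-likelihood ratio is therefore $(e_*+o_p(1))\log d$. Uniformly over $I$, $J$, the deleted indices and events $E$,
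$$
\mathbb P_M(E)\le o(1)+d^{e_*+c_*}\,\mathbb P_{M'}(E). \tag{25}
$$

*Step 3: counting.* Form $I$ and $J$ by including each element of $\mathcal R$ and $\mathcal C$ independently with probability $d^{\gamma/2-1}$. Let $\mathcal V(I,J)$ be the number of rejections in $I^c\times J^c$. All of these are false. Put $m=d^{\gamma+c_*}$ and define the events
$$
\begin{aligned}
E_i&=\{\mathcal V(I\cup\{i\},J)\le m,\ \ \mathcal V(I\setminus\{i\},J)>2m\},\\
E'_j&=\{\mathcal V(I,J\cup\{j\})\le m,\ \ \mathcal V(I,J\setminus\{j\})>2m\},\\
E_{ij}&=\{(i,j)\text{ is rejected},\ \ \mathcal V(I\setminus\{i\},J\setminus\{j\})\le4m+1\}.
\end{aligned}
$$
Each event depends only on the rejection set and on the labels of the other rows and columns. So (25) can be applied conditionally on those labels.

If $i\notin I$ and $E_i$ occurs, then row $i$ carries more than half of $\mathcal V(I,J)$. This can happen for at most one row, so $\sum_i\mathbb P(E_i\mid i\notin I)\le2$. By (24) and (25),
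$$
\frac1{|\mathcal R|}\sum_{i\in\mathcal R}\mathbb P(E_i\mid i\in I)\le o(1)+Cd^{a^2+c_*-1}=o(1).
$$
The same holds for the events $E'_j$. At most $4m+1$ of the events $E_{ij}$ with $i\notin I$ and $j\notin J$ occur together. Therefore
$$
\frac1{|\mathcal R||\mathcal C|}\sum_{i\in\mathcal R,\,j\in\mathcal C}\mathbb P(E_{ij}\mid i\in I,j\in J)\le o(1)+Cm\,d^{a^2+b^2+c_*-2}=o(1).
$$

Suppose now that $\mathcal V(I,J)\le m$ and that $(i,j)\in I\times J$ is rejected. If neither $E_i$ nor $E'_j$ occurs, then
$$
\mathcal V(I\setminus\{i\},J\setminus\{j\})\le\mathcal V(I\setminus\{i\},J)+\mathcal V(I,J\setminus\{j\})+1\le4m+1,
$$
so $E_{ij}$ occurs. On the event $\mathcal V(I,J)\le m$, the number of rejections in $I\times J$ is thus at most
$$
|J|\sum_{i\in I}\mathbb I(E_i)+|I|\sum_{j\in J}\mathbb I(E'_j)+\sum_{i\in I,\,j\in J}\mathbb I(E_{ij})=o_p(d^\gamma).
$$

With probability tending to one, $|I|$ and $|J|$ are within a factor two of their means, and then $|I||J|\asymp d^\gamma$. Under the prior, the probability of making at most $m$ false rejections while finding more than $\epsilon|I||J|$ members of $I\times J$ therefore tends to zero. By averaging, the same holds for some deterministic sequence $(I,J)$ of these sizes. ∎

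## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 1

The two halves are independent, so we couple each separately. Regard the tangent space $\mathbb T$ as a Euclidean space of dimension at most $2rd$. For $k$ in one half, let
$$
a_k=\sqrt{2d_1d_2/n}\;\mathcal P(X_k)\in\mathbb T,\qquad \Xi=\sum_ka_k\xi_k/\sigma.
$$
Then $\sum_k\mathbb E\,a_k\otimes a_k=I$ and $\|a_k\|^2\le b:=Cd/n$. The linear term in Assumption 2 is $\langle\Xi,\mathcal P(T)\rangle/\|\mathcal P(T)\|$.

**Step 1: embedding.** By Skorokhod's embedding (Durrett, 2019, Section 8.1), we may write $\xi_k/\sigma=B_k(\tau_k)$ with $\mathbb E\tau_k=1$. Here the $B_k$ are independent Brownian motions, and $\tau_k$ is the exit time from an independent random interval $(-a',a'')$. All of these are independent of the design.

Apart from an atom at zero, the endpoints have law proportional to
$$
(a'+a'')\,\mathbb P(-\xi/\sigma\in da')\,\mathbb P(\xi/\sigma\in da'').
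$$
So $a'+a''$ is sub-Gaussian. Given the interval, the exit time exceeds $t$ with probability at most $Ce^{-ct/(a'+a'')^2}$. Splitting at $a'+a''=t^{1/4}$ gives
$$
p_t:=\mathbb P(\tau_k\ge t)\le Ce^{-c\sqrt t},\qquad\int_0^\infty p_t\,dt=1 .
$$

Include the design and the intervals in the initial $\sigma$-field. The martingale $\mathcal M_t=\sum_ka_kB_k(t\wedge\tau_k)$ has covariation density
$$
A_t=\sum_k\mathbb I\{\tau_k\ge t\}\,a_k\otimes a_k .
$$
Let $B'$ be an independent Brownian motion on $\mathbb T$, and let $\Pi_t$ project onto the kernel of $A_t$. With $+$ denoting the pseudoinverse, define
$$
d\widetilde B_t=(A_t^{1/2})^+d\mathcal M_t+\Pi_t\,dB'_t .
$$
By Lévy's characterization, $\widetilde B$ is a Brownian motion on $\mathbb T$, and $\Xi=\int_0^\infty A_t^{1/2}d\widetilde B_t$. The vector $\mathcal G=\int_0^\infty\sqrt{p_t}\,d\widetilde B_t$ is standard Gaussian on $\mathbb T$.

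**Step 2: the coupling error.** The matrix $A_t$ has mean $p_tI$. Its summands are independent with norm at most $b$, and their total variance is at most $bp_t$. By the matrix Bernstein inequality (Tropp, 2012),
$$
\|A_t-p_tI\|_{\rm op}\le C(\sqrt{p_tbs}+bs)
$$
with probability at least $1-4rd\,e^{-s}$. We also have
$$
(\sqrt\lambda-\sqrt{p_t})^2\le\min\{|\lambda-p_t|,\ |\lambda-p_t|^2/p_t\}.
$$
It follows that $\mathbb E\|A_t^{1/2}-\sqrt{p_t}I\|_{\rm op}^2\le Cb\log d$. The same expectation is at most $\mathbb E\operatorname{tr}A_t+p_t\le Cdp_t$. Use the first bound for $t\le C\log^2n$ and the second beyond. Then
$$
Q:=\int_0^\infty\|A_t^{1/2}-\sqrt{p_t}I\|_{\rm op}^2\,dt=O_p(d\log^3d/n).
$$

For a unit vector $z\in\mathbb T$, the variable $\langle z,\Xi-\mathcal G\rangle$ is the terminal value of a continuous martingale with quadratic variation at most $Q$. Thus
$$
\mathbb P\big(|\langle z,\Xi-\mathcal G\rangle|>s,\ Q\le\nu\big)\le2e^{-s^2/(2\nu)}.
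$$
A union bound over the entries gives
$$
\max_T\frac{|\langle\Xi-\mathcal G,\mathcal P(T)\rangle|}{\|\mathcal P(T)\|}=O_p\Big(\sqrt{d\log^4d/n}\Big)=o_p(1/\ell).
$$

**Step 3: rows and columns.** After enlarging the probability space, write
$$
\mathcal G=gV^\top+Ug'^\top(I-VV^\top),
$$
where $g$ and $g'$ are independent standard Gaussian matrices of sizes $d_1\times r$ and $d_2\times r$. Then
$$
\mathcal G_{ij}=\langle g_i,V_j\rangle+\langle g'_j,U_i\rangle-U_i^\top(g'^\top V)V_j .
$$
The last term is $O_p(1/d)$ uniformly, since $g'^\top V$ is an $r\times r$ standard Gaussian matrix. Also,
$$
\|\mathcal P(T)\|^2=(1+O(1/d))\big(\|U_i\|^2+\|V_j\|^2\big)\asymp1/d .
$$

For each line $v$, take as the rows of $G_v$ the sum and the difference of its Gaussian vectors from the two halves, divided by $\sqrt2$. The additive errors in $\mathbf W_T-\delta_T\mathbf e-Z_T$ are then $o_p(1/\ell)$ uniformly. Since $\max_T\|Z_T\|=O_p(\ell)$, the multiplicative error in Assumption 2 contributes $o_p(\ell^{-2})(|\delta_T|+\ell)$. This proves (2). ∎

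### B.2 Proof of Lemma 1

The set $\{(m,t,\zeta):m_1+\zeta_1>\|(t,m_2+\zeta_2)\|_p\}$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), so
$$
\phi_\ell(m,t)=-2\ell^{-2}\log\Psi(\ell m,\ell t)
$$
is a finite convex function on $\mathbb R^3$. By the Gaussian large deviation estimate for open convex sets, it converges pointwise to
$$
\phi(m,t)=\operatorname{dist}\big(m,\{z:z_1>\|(t,z_2)\|_p\}\big)^2 .
$$
For $t\ge0$, this set lies in $\{z_1>t\}$ and its closure contains $(t,0)$. Hence
$$
(t-m_1)_+^2\le\phi(m,t)\le(t-m_1)^2+m_2^2. \tag{26}
$$

Pointwise convergent finite convex functions converge uniformly, and are equi-Lipschitz, on compact sets (Rockafellar, 1970, Theorems 10.6 and 10.8). This gives (b) and the lower bound in (a). The upper bound in (a) is the one-dimensional Gaussian tail bound.

By (26), $\phi$ is differentiable at $((a,0),b)$ with gradient $2(b-a)(-1,0,1)$. Subgradients of $\phi_\ell$ at points converging to this point therefore converge to that gradient (Rockafellar, 1970, Theorem 24.5). Integrating along the segment of the perturbation proves (c).

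For $t+h\ge0$ we have $\pi(t,h)=2\Psi(-h\mathbf e,t)$. So (d) follows from (b) when $t\ge1$. For $t\le1$ it follows from the continuity and positivity of $\pi(t,h)$. ∎

### B.3 Proof of Lemma 2

Write $Z=Z_T$ and condition on $Z\in A(t,h)$. The density of $Z_2$ is then the standard normal density times a nonincreasing function of $|z_2|$. Thus $|Z_2|$ is stochastically smaller than $|N(0,1)|$.

Given also $Z_2$, the variable $|Z_1|$ is a half-normal variable conditioned to exceed
$$
b=(\|(t,Z_2)\|_p+h)_+,\qquad\text{where }|b-t|\le1+|Z_2|.
$$
Its overshoot exceeds $s$ with probability at most $e^{-s^2/2}$. It follows that $D=\min_\pm\|Z\mp t\mathbf e\|$ has conditional tail at most $Ce^{-cs^2}$, uniformly in $t$ and $h$.

Gaussian regression gives
$$
G_v=\sqrt{\rho_{T,v}}\,Z\,x_{T,v}^\top+G',
$$
where $G'$ is a centered Gaussian matrix independent of $Z$. Its covariance eigenvalues are $1-\rho_{T,v}\ge c$ or $1$, so its density is at most $Ce^{-\|g\|^2/2}$.

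Let $a=\min_\pm\|g\mp t\sqrt{\rho_{T,v}}\,\mathbf e\,x_{T,v}^\top\|$. With expectation and probability taken conditionally on $Z\in A(t,h)$,
$$
f^{t,h}_{T,v}(g)\le C\,\mathbb E\,e^{-(a-D)_+^2/2}\le C\big\{e^{-a^2/8}+\mathbb P(D>a/2)\big\}\le C_1e^{-c_1a^2}.\qquad∎
$$
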